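\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\der}{\mathfrak{d}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\rank}{\operatorname{rank}}

\title{Deep Softmax Attention Is Determined by\\ One Bag Length: A Polynomial Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention networks on sets accept bags of any length, but they are traced,
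verified, and trained at a few lengths. We prove that one length is enough.
Take two networks built from softmax self-attention, attention pooling, and
arbitrary real-analytic maps applied to each row. Let $m$ be the total dimension
of their attention heads. If the networks agree on the bags of a single length
$N\ge(6m)^5$, then they agree on all bags of all lengths. The result holds at
every depth and for all weights, including degenerate ones, and the two
architectures may differ. The bound does not depend on the input dimension or on
the row-wise maps. Equivalence for all lengths and padding masks therefore
reduces to one fixed-shape identity of polynomial size. Moreover, almost surely,
a model with $\ell$ parameters that matches a target network on $\ell+1$ random
bags of length $N$ matches it at every length. The cutoff must grow at least
linearly in $m$, and no cutoff in terms of $m$ exists once ReLU is allowed. The
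proof combines Ax's theorem on exponentials with permutation symmetry. The
results concern real inputs, exact arithmetic, and attention without causal
masks.
\end{abstract}

\section{Introduction}

Attention-based multiple instance learning (MIL)~\cite{ilse2018} and other set
architectures~\cite{zaheer2017,lee2019} apply one set of weights to bags of any
length. Sadek and Yilmaz~\cite{sadek2026} proved in Lean that masked attention
pooling is unaffected by padding and by row order, and they linked the proof to
JAX traces with three and five rows. Among the limitations they list are these:
\begin{enumerate}
\item \textbf{Fixed shapes.} Each certificate covers one traced shape.
\item \textbf{One pooling layer.} Encoders in which rows interact are not covered.
\end{enumerate}
The first limitation is shared by equivalence checkers that expand a kernel at
static sizes~\cite{volta,liwu2025}. It raises a general question: when does
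correctness at one length imply correctness at all lengths? The same question,
asked of a trained model and its target, is the problem of length generalization.

A short length does not suffice. The third central moment, computed by two
rounds of mean pooling, is zero on every bag of one or two numbers and nonzero
on $(0,0,1)$. For transformers on words, in a model with rounded activations,
there is no computable bound on the length that must be checked, already at
depth two~\cite{yang2026}.

This paper shows that analytic attention networks on sets have a polynomial
bound at every depth. The contributions are:
\begin{itemize}
\item A cutoff theorem: agreement at any one length $N\ge(6m)^5$ implies
agreement at all lengths (Section~\ref{sec:proofs}). For two transformer
encoders with $L$ layers and width $b$, one has $m\le 6Lb$.
\item A reduction of verification for all lengths and padding masks to one
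shape (Section~\ref{sec:apps}).
\item Exact length generalization from $\ell+1$ examples, and a bound on the
error at all lengths by a power of the loss at length $N$
(Section~\ref{sec:apps}).
\item A linear lower bound on the cutoff, and a counterexample with ReLU
(Section~\ref{sec:sharp}).
\end{itemize}
The difficulty is that equal networks need not have related weights. Heads can
cancel, scores can be transposes or sums of other scores, and the row-wise maps
may be chosen with knowledge of $N$. Our proof does not try to recover weights.
It uses a count. A head with interacting queries and keys contains on the order
of $N^2$ algebraically independent exponentials, whereas the row-wise maps
contribute only $O(m^2N)$ quantities to the Jacobian. For large $N$ these are
too few to create an identity that holds only at that length.

\section{Background}

\paragraph{Analytic functions and ranks.}
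Analytic means real-analytic. Let $\F$ be the field of fractions of the ring of
analytic functions on $\R^N$. We regard a differential $df$ as a row vector in
$\F^N$ and write $\langle\cdots\rangle$ for the $\F$-span of a list of
differentials. The \emph{generic rank} of an analytic map on $\R^N$ is the
maximal rank of its Jacobian. It is attained on a dense open set and equals the
dimension of the span of the differentials of the coordinates. A permutation
$\pi$ acts on $\F$, and on differentials, by substituting $x_{\pi(i)}$ for $x_i$.
A vector over $\F$ whose entries are invariant under a permutation group has a
nonzero scalar multiple with invariant analytic entries: multiply it by all
translates of a common denominator.

\paragraph{Derivations.}
A derivation is an additive map $\der:\F\to\F$ that obeys the product rule. It
need not satisfy $\der e^f=e^f\der f$. Let $\B\subset\F$ be a subfield and
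$z_1,\dots,z_\nu\in\F$. As $\der$ ranges over the derivations that vanish on
$\B$, the vectors $(\der z_1,\dots,\der z_\nu)$ form an $\F$-subspace whose
dimension is the transcendence degree of $\B(z_1,\dots,z_\nu)$ over
$\B$~\cite[Ch.~VIII]{lang}.

\paragraph{Ax's theorem.}
We use the following case of~\cite[Theorem~3]{ax1971}. If analytic functions
$f_1,\dots,f_\nu$ on $\R^N$ are linearly independent over $\mathbb{Q}$ modulo
constants, then $\R(f_1,\dots,f_\nu,e^{f_1},\dots,e^{f_\nu})$ has transcendence
degree at least $\nu$ over $\R$.

\section{Attention programs}\label{sec:def}

A \emph{bag} of length $n\ge1$ is a tuple of rows $x_1,\dots,x_n\in\R^d$.

\begin{definition}[Attention program]\label{def:prog}
Row $i$ starts in state $h_i^0=x_i$. Head $t=1,\dots,T$ has query and key maps
$q_t,k_t$ into $\R^{D_t}$ and a value map $v_t$ into $\R^{D'_t}$, where
$D_t,D'_t\ge0$. With $\hat v_t=(1,v_t)$, it computes
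\[
\sigma_t(i,j)=q_t(h_i^{t-1})\cdot k_t(h_j^{t-1}),\qquad
A_t(i)=\frac1n\sum_{j=1}^n e^{\sigma_t(i,j)}\,\hat v_t(h_j^{t-1}),\qquad
h_i^t=\bigl(h_i^{t-1},A_t(i)\bigr).
\]
The output at row $i$ is $\rho(h_i^T)$. The state $h_i^t$ lies in
$\R^d\times\prod_{s\le t}\bigl((0,\infty)\times\R^{D'_s}\bigr)$. The
\emph{row maps} $q_t,k_t,v_t,\rho$ are arbitrary analytic maps on the
corresponding state spaces and do not depend on $n$. The \emph{size} of the
program is $\sum_t(D_t+D'_t+1)$.
\end{definition}

The first coordinate of $A_t(i)$ is positive, and dividing by it gives the usual
softmax average. Row maps can include this division, residual connections,
LayerNorm with $\varepsilon>0$, and MLPs of any size with GELU, SiLU, softplus,
or $\tanh$. A constant query gives attention pooling, and $D_t=0$ gives mean
pooling. Positions, such as tile coordinates, may be supplied as real input
features. Table~\ref{tab:sizes} lists examples.

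\begin{table}[t]
\centering\small
\caption{Architectures as attention programs. All row-wise components are
assumed analytic.}\label{tab:sizes}
\begin{tabular}{@{}ll@{}}
\toprule
Architecture & Size at most\\
\midrule
Deep Sets with mean pooling of $b$ features & $b+1$\\
Attention MIL pooling of $b$ features, with any instance-local scorer & $b+2$\\
Linear attention with $r$ positive features and $b$ values & $r(b+2)$\\
Induced set attention block with $r$ inducing points and width $b$ & $3rb$\\
Transformer encoder with $L$ layers and width $b$ split among the heads & $3Lb$\\
\bottomrule
\end{tabular}
\end{table}

Permuting the rows permutes the states. Repeating every row the same number of
times changes no state; we call this \emph{replication}. In particular, any list
of at most $N$ rows of a bag of length $n$, with repetitions allowed, can be
realized by distinct rows in prescribed positions of a bag of length $nN$.

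For any array $\sigma$ indexed by pairs of rows, put
\[
\square\sigma(i,i';j,j')=\sigma(i,j)-\sigma(i',j)-\sigma(i,j')+\sigma(i',j').
\]
This vanishes for all indices exactly when $\sigma(i,j)$ is a term in $i$ plus a
term in $j$.

\section{Theorems}\label{sec:proofs}

\begin{theorem}[Cutoff]\label{thm:main}
Let $F$ and $F'$ be attention programs with the same input and output
dimensions, whose sizes add up to $m\ge1$. Let $N\ge(6m)^5$. If $F=F'$ on a set
of bags of length $N$ that has positive Lebesgue measure, then $F=F'$ on every
bag of every length.
\end{theorem}

We show that the states of a few rows have as many degrees of freedom at length
$N$ as at any multiple of $N$. Lemma~\ref{lem:rank} turns this into a transfer
of identities. Proposition~\ref{prop:transfer} handles heads with
$\square\sigma\ne0$. The remaining heads are poolings. We replace their outputs
by parameters and apply the proposition to a backward pass.

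\begin{lemma}[Equal ranks]\label{lem:rank}
Let $\iota:\R^a\to\R^b$ and $\Gamma:\R^b\to\R^c$ be analytic, and suppose that
$\Gamma$ and $\Gamma\circ\iota$ have the same generic rank. For every nonempty
open $O\subset\R^a$ there is a nonempty open $O'\subset\R^b$ with
$\Gamma(O')\subset\Gamma(\iota(O))$. Hence, if $f$ is analytic near the image of
$\Gamma$ and $f\circ\Gamma\circ\iota=0$, then $f\circ\Gamma=0$.
\end{lemma}

\begin{proof}
Let $r$ be the common rank, and choose $x\in O$ where $\Gamma\circ\iota$ attains
it. Then $\Gamma$ has constant rank $r$ near $\iota(x)$, so it maps a
neighbourhood of $\iota(x)$ onto an $r$-dimensional submanifold. The map
$\Gamma\circ\iota$ is a submersion to this submanifold at $x$, so it covers a
neighbourhood of $\Gamma(\iota(x))$ in it. This gives $O'$. Finally,
$f\circ\Gamma$ is analytic and vanishes on $O'$.
\end{proof}

\begin{lemma}[Symmetric families]\label{lem:sym}
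Let $I\subset\{1,\dots,N\}$, and let $e_j$, $j\in I$, be analytic functions on
$\R^N$ with $\pi e_j=e_{\pi(j)}$ for all $\pi\in\Sym(I)$. Either all $e_j$ are
equal, or their differentials span a space of dimension at least
$\lfloor|I|/2\rfloor$.
\end{lemma}

\begin{proof}
If two of the functions differ, then by symmetry any two differ. Choose
$\lfloor|I|/2\rfloor$ disjoint pairs $(j_b,j'_b)$, and put
$f_b=e_{j_b}-e_{j'_b}\ne0$ and $y_b=x_{j_b}-x_{j'_b}$. Use the $y_b$, the pair
sums, and the unpaired variables as coordinates. Then $f_b$ is odd in $y_b$ and
even in every other $y_c$. Take the lowest Taylor term of $f_b$ at the origin in
graded lexicographic order, and let $\alpha_{bc}$ be its exponent of $y_c$. The
matrix $\alpha$ is the identity modulo $2$, so $\det\alpha\ne0$. The series
$\det(y_c\,\partial f_b/\partial y_c)$ begins with $\det\alpha$ times the
product of these lowest terms. Thus the $df_b$ are independent.
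\end{proof}

\paragraph{Systems with a parameter.}
To include backward passes we need a slightly larger class of computations.

\begin{definition}[System]\label{def:system}
Let $M\ge2$ be an integer. An \emph{$M$-system} has scalar input rows, a
parameter $\theta$ in an open set $\Theta\subset\R^p$ with $p\le6M$, and
$R\le M$ steps
\[
a_0(i)=x_i,\qquad a_t(i)=\frac1n\sum_{j=1}^n\psi_t(i,j),\qquad
\psi_t(i,j)=e^{\sigma_t(i,j)}P_t(i,j)\qquad(1\le t\le R).
\]
Here $\sigma_t$ and $P_t$ are fixed real polynomials in the \emph{features} of
rows $i$ and $j$. There are at most $M$ features in all. Each is an analytic
function of $\theta$ and of the coordinates $a_0,\dots,a_{R-1}$ of one row, and
step $t$ uses only features that depend on $\theta,a_0,\dots,a_{t-1}$. The
domain of $a_t$ is $\R$, or optionally $(0,\infty)$ when $P_t=1$. We write
$a(i)=(a_0(i),\dots,a_R(i))$.
\end{definition}

At length $N$ we call the rows $5,\dots,N$ \emph{free}.

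\begin{proposition}[Transfer]\label{prop:transfer}
Let $N\ge(3M)^5$, and let $\theta:\R^N\to\Theta$ be analytic and invariant under
permutations of the free rows. Run an $M$-system on $x\in\R^N$ with parameter
$\theta(x)$, and suppose that $\square\sigma_t(5,6;7,8)\ne0$ in $\F$ for every
$t$. Let $\varphi$ be analytic, with $\varphi(\theta(x),a(5))=0$ for all $x$.
Then $\varphi(\vartheta,a(i))=0$ at every row of every bag, of any length,
whenever the system is run with a parameter $\vartheta\in\theta(\R^N)$.
\end{proposition}

In the next two lemmas these hypotheses are in force, and all quantities are
evaluated at length $N$ with parameter $\theta(x)$. They are thus elements of
$\F$, on which permutations of the free rows act by permuting row indices. Put
\[
\lambda_t=\square\sigma_t(5,6;7,8)\ne0,\qquad
\lambda'_t=\square\sigma_t(7,8;5,6).
\]

\begin{lemma}[Perturbing the exponentials]\label{lem:ax}
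Let $I,J$ be disjoint sets of free rows. Let $\B\subset\F$ be a field that
contains $\R$ and all $\sigma_s(i,j)$ and has transcendence degree at most
$\beta$ over $\R$. The space of $N\times N$ matrices over $\F$ supported on
$I\times J$ has a subspace $\mathcal Z$ of codimension at most $\beta+N$ with
the following property. For each $Z\in\mathcal Z$ there is a derivation $\der$
that vanishes on $\B$ and satisfies
\begin{equation}\label{eq:der}
\der e^{\sigma_s(i,j)}=(\lambda_sZ_{ij}+\lambda'_sZ_{ji})\,e^{\sigma_s(i,j)}
\qquad\text{for all } s,i,j .
\end{equation}
\end{lemma}

\begin{proof}
Call an integer array $r$ a \emph{relation} if
$\sum_{s,i,j}r_s(i,j)\sigma_s(i,j)$ is constant. Let $\mathcal Y$ be the space of
arrays over $\F$ orthogonal to all relations. Its dimension $\nu$ is that of the
$\mathbb{Q}$-span of the scores modulo constants. If $\der$ vanishes on $\B$,
then the array $\der e^{\sigma}/e^{\sigma}$ lies in $\mathcal Y$, because each
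relation makes a product of powers of the exponentials constant. By Ax's
theorem the exponentials have transcendence degree at least $\nu-\beta$ over
$\B$. The arrays that come from derivations therefore form a subspace of
codimension at most $\beta$ in $\mathcal Y$.

Requiring all row and column sums of $Z$ to vanish imposes at most $N$
conditions. It remains to show that for such $Z$ the array
$(\lambda_sZ_{ij}+\lambda'_sZ_{ji})$ lies in $\mathcal Y$. By linearity we may
assume that $Z$ is $1$ at $(i,j),(i',j')$, is $-1$ at $(i',j),(i,j')$, and is
zero elsewhere, with $i\ne i'$ in $I$ and $j\ne j'$ in $J$. Let $r$ be a
relation, and let $\tau,\tau'$ be the transpositions $(i\,i')$ and $(j\,j')$.
The operator $(1-\tau)(1-\tau')$ kills constants and every score whose two
indices miss $\{i,i'\}$ or miss $\{j,j'\}$. Applying it to the relation gives
\[
\sum_s\square r_s(i,i';j,j')\,\square\sigma_s(i,i';j,j')
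+\sum_s\square r_s(j,j';i,i')\,\square\sigma_s(j,j';i,i')=0 .
\]
A permutation of the free rows that sends $(i,i',j,j')$ to $(5,6,7,8)$ fixes the
integer coefficients and turns the score differences into $\lambda_s$ and
$\lambda'_s$. The resulting equation is the required orthogonality.
\end{proof}

\paragraph{A block of independent rows.}
Let $W_i=\langle da_0(i),\dots,da_R(i)\rangle$. For a free row $l$, let
$\delta(l)$ be the dimension of $W_l$ modulo
$\langle d\theta\rangle+W_5+\dots+W_{l-1}$. By symmetry $\delta$ is
nonincreasing, and $0\le\delta\le M+1$. Hence, among the first $M+2$ consecutive
blocks of $16M^3$ free rows, there is a block $J$ on which $\delta$ is constant.
Let $J_0$ be the free rows before $J$, let $I$ be the rows after $J$, and put
\[
U=\langle d\theta\rangle+\sum_{j\in J_0}W_j .
\]
The space $U$ is stable under $\Sym(I\cup J)$. All $W_j$ with $j\in J$ therefore
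have the same dimension modulo $U$, namely the value of $\delta$ on $J$. Their
sum has $|J|$ times that dimension, so
\begin{equation}\label{eq:indep}
\text{the spaces } W_j,\ j\in J,\ \text{are linearly independent modulo } U .
\end{equation}
Since $M\ge2$,
\begin{equation}\label{eq:sizes}
\dim U\le6M+16(M+1)^2M^3\le37M^5,\qquad
|I|\ge N-4-16(M+2)M^3\ge N-17M^5 .
\end{equation}

Set $\psi_0=1$. Call step $t\ge1$ \emph{redundant} if, for a free row $i$ and
for $j$ ranging over $M+1$ other free rows, the vector $(\psi_t(i,j))_j$ is an
$\F$-linear combination of the vectors $(\psi_s(i,j))_j$ with $0\le s<t$. By
symmetry the choice of rows does not matter. Step $0$ is declared not redundant.

\begin{lemma}[Independence]\label{lem:indep}
If step $t$ is not redundant, then for every $i\in I\cup J$,
\[
da_t(i)\notin U+\langle da_0(i),\dots,da_{t-1}(i)\rangle .
\]
\end{lemma}

\begin{proof}
If the claim fails for one $i\in I\cup J$, it fails for all of them. For $t=0$
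this would put every $dx_i$, $i\in I$, in $U$, contrary to~\eqref{eq:sizes}. So
let $t\ge1$, and suppose that there are $c_{is}\in\F$ with
\begin{equation}\label{eq:rel}
\sum_{s=0}^t c_{is}\,da_s(i)\in U,\qquad c_{it}=1\qquad(i\in I).
\end{equation}
Write $\partial'_u\psi_s$ and $\partial''_u\psi_s$ for the partial derivatives
of $\psi_s$ in the coordinate $a_u$ of its first and second row argument. Put
\[
\omega_s(i,j)=\sum_{u<s}\partial''_u\psi_s(i,j)\,da_u(j)\in W_j ,
\]
so that $d\psi_s(i,j)\equiv\omega_s(i,j)$ modulo $\langle d\theta\rangle+W_i$.

\emph{Step 1: a few columns detect step $t$.}
Let $U^\perp$ be the space of linear functionals on $\F^N$ that vanish on $U$.
Fix $i\in I$. For $j\in I_i=(I\cup J)\setminus\{i\}$ define
\[
V_{ij}=\bigl\{\bigl(\xi(\omega_s(i,j))\bigr)_{s=1}^t:\xi\in U^\perp\bigr\}
\subset\F^t,\qquad V_i=\sum_{j\in I_i}V_{ij}.
\]
By symmetry, the dimension of a sum of $l$ of these spaces depends only on $l$.
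If it is the same for $l$ and $l+1$, then a sum of $l$ of them contains all the
others. Since $t\le M$, any $M$ of them span $V_i$.

We claim that
\begin{equation}\label{eq:last}
\text{every } \mu\in\F^t \text{ orthogonal to } V_i \text{ has } \mu_t=0 .
\end{equation}
Otherwise take such a $\mu$ with $\mu_t=1$. Average it over $\Sym(I_i)$, which
preserves $V_i$, and clear denominators. Now $\mu$ is invariant and analytic,
$\mu_t\ne0$, and $\sum_s\mu_s\omega_s(i,j)\in U$ for all $j\in I_i$. The
functions $e_j=\sum_{s=1}^t\mu_s\psi_s(i,j)$ then satisfy
$de_j\in U+W_i+\langle d\mu\rangle$. This space has dimension at most
$37M^5+2M+1<\lfloor|I_i|/2\rfloor$. By Lemma~\ref{lem:sym}, all $e_j$ are equal.
Then step $t$ is redundant, which proves~\eqref{eq:last}.

Split $J$ into $8M^2$ groups of $2M$ rows. For one $i$ and one group, we can
choose $\xi_j\in U^\perp$ so that the vectors
$\bigl(\xi_j(\omega_s(i,j))\bigr)_s$, with $j$ in the group, span $V_i$. Indeed,
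choose independent vectors greedily from distinct rows $j$. At most $M$ choices
are needed, and the spaces $V_{ij}$ of the unused rows always span $V_i$.
Spanning is a Zariski-open condition on $(\xi_j)$, and $\F$ is infinite. We may
therefore fix one family $(\xi_j)_{j\in J}$ that works for every $i\in I$ and
every group.

\emph{Step 2: differentiate the relation.}
Let $X_s$ be the $N\times N$ Jacobian of $(a_s(i))_i$ with the parameter held
fixed, evaluated at $\theta(x)$. Its row $i$ equals $da_s(i)$ modulo
$\langle d\theta\rangle$. We have $X_0=\mathrm{Id}$ and
\begin{equation}\label{eq:chain}
X_s=\sum_{u<s}(Q_{su}+L_{su})X_u ,
\end{equation}
where $Q_{su}$ is diagonal with entries $\frac1N\sum_j\partial'_u\psi_s(i,j)$,
and $L_{su}$ has entries $\frac1N\partial''_u\psi_s(i,j)$. Let $C_s$ be diagonal
with entries $c_{is}$ on $I$ and zero elsewhere. By~\eqref{eq:rel}, all rows of
$H=\sum_{s=0}^tC_sX_s$ lie in $U$.

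Let $\B$ be generated over $\R$ by the features of all rows, their first partial
derivatives in $a_0,\dots,a_{R-1}$, and the entries of all $Q_{su}$ and $C_s$.
Each row contributes at most $M+M^2+M(M+1)/2+M\le3M^2$ generators. The scores
lie in $\B$, and the $(i,j)$ entry of $L_{su}$ is $e^{\sigma_s(i,j)}$ times an
element of $\B$. Lemma~\ref{lem:ax} gives a space $\mathcal Z$ with
\begin{equation}\label{eq:codim}
\operatorname{codim}\mathcal Z\le3M^2N+N .
\end{equation}
Take $Z\in\mathcal Z$ and apply its derivation entrywise to~\eqref{eq:chain}:
\[
\der X_s=\sum_{u<s}(Q_{su}+L_{su})\,\der X_u+E_s,\qquad
E_s=\sum_{u<s}(\der L_{su})X_u .
\]
Solving this triangular recursion gives $\der H=\sum_{s=1}^tB_sE_s$, where the
matrices $B_s$ do not depend on $Z$ or $\der$, and $B_t=C_t$. By~\eqref{eq:der},
row $i$ of $E_s$ is congruent modulo $U$ to
\begin{equation}\label{eq:row}
\frac1N\sum_j(\lambda_sZ_{ij}+\lambda'_sZ_{ji})\,\omega_s(i,j).
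\end{equation}

\emph{Step 3: count the constraints on $Z$.}
Let $\mathcal N$ be the space of row vectors $y\in\F^N$ supported on $I$ such
that $yH=0$ and $(yB_s)_j=0$ for all $1\le s\le t$ and $j\in J$.
By~\eqref{eq:sizes},
\[
\dim\mathcal N\ge|I|-\dim U-M|J|\ge N-62M^5\ge N/2 .
\]
For $y\in\mathcal N$ we have $y\,\der H=-(\der y)H\in U$. The terms with $Z_{ji}$
in~\eqref{eq:row} occur only in rows $i\in J$, where $yB_s$ vanishes. Thus
\[
\sum_{j\in J}\ \sum_{i\in I}Z_{ij}\sum_{s=1}^t\lambda_s(yB_s)_i\,\omega_s(i,j)\in U .
\]
The summand with index $j$ lies in $W_j$, so by~\eqref{eq:indep} it lies in $U$.
Applying $\xi_j$ gives
\begin{equation}\label{eq:constraints}
\sum_{i\in I}Z_{ij}\,\eta_j(y)_i=0\quad(j\in J),\qquad\text{where}\quad
\eta_j(y)_i=\sum_{s=1}^t\lambda_s(yB_s)_i\,\xi_j(\omega_s(i,j)).
\end{equation}
The linear maps $\eta_j:\mathcal N\to\F^I$ do not depend on $Z$.

Suppose that $\eta_j(y)=0$ for all $j$ in one group. For each $i\in I$, the
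vector $(\lambda_s(yB_s)_i)_s$ is then orthogonal to $V_i$. Its last entry is
$\lambda_ty_i$, so~\eqref{eq:last} gives $y=0$. Hence the ranks of the $\eta_j$
in each group add up to at least $\dim\mathcal N$. The
constraints~\eqref{eq:constraints} for different $j$ involve different columns
of $Z$. Therefore
\[
\operatorname{codim}\mathcal Z\ge\sum_{j\in J}\rank\eta_j\ge 8M^2\cdot N/2=4M^2N,
\]
which contradicts~\eqref{eq:codim}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Fix a set $K\subset J$ of $M+2$ rows. We prove the following by induction on $t$.
\begin{quote}
$(\mathrm T_t)$ Every analytic identity at length $N$ among $\theta(x)$ and the
$a_s(i)$, for $s\le t$ and $i\in K$, holds for every parameter in
$\theta(\R^N)$, every bag, and every list of $|K|$ rows, with repetitions
allowed.
\end{quote}
By symmetry, $(\mathrm T_R)$ implies the proposition. Let $N'$ be a multiple of
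$N$. For $x\in\R^N$ and $x'\in\R^{N'}$, run the system on $x'$ with parameter
$\theta(x)$ and put
\[
\Gamma(x,x')=\bigl(\theta(x),\,(a_s(i))_{s\le t,\ i\in K}\bigr),\qquad
\iota(x)=\bigl(x,(x,\dots,x)\bigr).
\]
Let $r$ be the number of nonredundant steps in $\{0,\dots,t\}$. By replication,
Lemma~\ref{lem:indep}, and~\eqref{eq:indep}, the generic rank of
$\Gamma\circ\iota$ is at least $\dim\langle d\theta\rangle+r|K|$.

For the matching upper bound, let $s\le t$ be redundant and let $i\in K$. Let
$S$ be the set of nonredundant steps below $s$, so $|S|\le M$. At length $N$,
the vectors $(\psi_u(i,j))_{j\in K\setminus\{i\}}$ with $u\in S$ are
independent, and their span contains the vector for $u=s$. Choose $|S|$ columns
on which their minor $\Delta$ is nonzero. Bordering this minor with the vector
for $s$ and one further column $j$ gives determinant zero. This identity
involves only steps below $s$. By $(\mathrm T_{s-1})$, it holds on $x'$ with $j$
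replaced by any row.

Average the identity over all rows $j$ of $x'$. In the last column, $\psi_0$
stays $1$ and every other $\psi_u(i,j)$ becomes $a_u(i)$. Hence
$\Delta\cdot a_s(i)$ is an analytic function of $\theta(x)$ and of the
coordinates below $s$ of the rows in $K$. So is $\Delta$, which is not
identically zero in $(x,x')$ because $\Delta\circ\iota\ne0$. Thus redundant
steps add nothing to the generic rank of $\Gamma$, and this rank is at most
$\dim\langle d\theta\rangle+r|K|$.

Lemma~\ref{lem:rank} now transfers the identities to length $N'$. Since $N'$ is
an arbitrary multiple of $N$, replication gives $(\mathrm T_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By analyticity, $F=F'$ on all bags of length $N$. The rows of any given bag lie
on a polynomial curve $\R\to\R^d$, and composing a program with this curve does
not change its size. We may therefore assume $d=1$. Run the heads of both
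programs in sequence and output the difference. We obtain one program of size
$m$, with $T$ heads, that vanishes at length $N$.

Let $\gamma^t=(h_1^t,\dots,h_4^t)$. We prove by induction on $t$ that
\begin{equation}\label{eq:goal}
\gamma^t\text{ has the same generic rank at length $N$ and at every multiple $N'$ of $N$.}
\end{equation}
By Lemma~\ref{lem:rank} and replication, \eqref{eq:goal} implies that every
analytic identity for $\gamma^t$ at length $N$ holds for any four rows of any
bag, with repetitions allowed. The case $t=T$ thus proves the theorem. For $t=0$
both ranks are $4$. Let $t\ge1$ and assume~\eqref{eq:goal} for $t-1$.
Replication shows that the rank at $N'$ is at least the rank at $N$. We prove
the reverse inequality.

\emph{Step 1: freeze the pooling heads.}
Call a head $s<t$ \emph{separable} if $\square\sigma_s(1,2;3,4)=0$ at length
$N$. By the induction hypothesis, $\square\sigma_s(i,1;j,1)=0$ then holds on
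every bag. Consequently
\begin{equation}\label{eq:sep}
A_s(i)=e^{\sigma_s(i,1)-\sigma_s(1,1)}A_s(1).
\end{equation}
The \emph{frozen program} takes a parameter $\gamma=(\gamma_1,\dots,\gamma_4)$
consisting of four states of level $t-1$, and runs the heads $s<t$. It computes
separable heads by~\eqref{eq:sep}, reading all data of row $1$ on the right side
from $\gamma_1$. These heads thereby become row maps. On a bag $x'$ with
$\gamma=\gamma^{t-1}(x')$, the frozen program reproduces the true states.

For $s\le t$ and $b\le4$ define
\[
G_{sb}(x';\gamma)=\frac1n\sum_{j=1}^n
e^{q_s(\gamma_b)\cdot k_s(h_j)}\,\hat v_s(h_j),
\]
where $n$ is the length of $x'$, the $h_j$ are the frozen states, and each row
map reads the initial part of a state on which it is defined. Let
$\mathcal J(x';\gamma)$ be the Jacobian of $G$ in $x'_5,\dots,x'_n$ with
$\gamma$ fixed. The true values satisfy
$A_s(b)=G_{sb}(x';\gamma^{t-1}(x'))$, and $G_{sb}$ reads only the levels of
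$\gamma$ below $s$. By the chain rule, the Jacobian of the $A_s(b)$ in
$x'_5,\dots,x'_n$ is a unitriangular matrix times $\mathcal J$. Since $\gamma^t$
consists of these values and $x'_1,\dots,x'_4$, its Jacobian at $x'$ has rank
\begin{equation}\label{eq:rankJ}
4+\rank\mathcal J\bigl(x';\gamma^{t-1}(x')\bigr).
\end{equation}

At length $N$, let $\kappa$ be the dimension over $\F$ of the left kernel of
$\mathcal J(x;\gamma^{t-1}(x))$. Permutations of the free rows permute the
columns of this matrix. They preserve the kernel and so fix its reduced echelon
basis. Clearing denominators gives a basis $c^1,\dots,c^\kappa$ with invariant
analytic entries.

\emph{Step 2: transfer each kernel vector.}
Fix one of these vectors, and treat $\theta=(\gamma,c)$ as a parameter. It has
at most $8m+4\le12m$ coordinates. The scalar $\Lambda=c\cdot G$ is the average
over the rows of an analytic function $f$ of $\theta$, the row's input, and its
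values $A_s$ for nonseparable $s<t$. The frozen row maps are also analytic
functions of these variables.

Backpropagation computes the gradient of $\Lambda$ as follows. For the
nonseparable heads $s<t$, in decreasing order, put
\begin{align*}
\alpha_s&=\frac{\partial f}{\partial A_s}+\sum_{u>s}\Bigl(
\bar q_u\cdot\frac{\partial q_u}{\partial A_s}
+\bar k_u\cdot\frac{\partial k_u}{\partial A_s}
+\bar v_u\cdot\frac{\partial\hat v_u}{\partial A_s}\Bigr)\quad\text{at each row},\\
\bar q_s(i)&=\frac1n\sum_je^{\sigma_s(i,j)}\bigl(\alpha_s(i)\cdot\hat v_s(j)\bigr)k_s(j),\\
\bar k_s(i)&=\frac1n\sum_je^{\sigma_s(j,i)}\bigl(\alpha_s(j)\cdot\hat v_s(i)\bigr)q_s(j),
\qquad
\bar v_s(i)=\frac1n\sum_je^{\sigma_s(j,i)}\alpha_s(j).
\end{align*}
Here $u$ ranges over nonseparable heads below $t$, and $k_s(j)$ abbreviates
$k_s(h_j)$, and likewise for $q_s,\hat v_s$. The derivative
$n\,\partial\Lambda/\partial x'_i$ is given by the formula for $\alpha_s$, with
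the input in place of $A_s$ and the sum taken over all such $u$.

The forward and backward passes together form an $M$-system with $M=2m$. A
nonseparable head contributes $2(D_s+D'_s+1)$ scalar steps, and its features are
the $2D_s+2D'_s+1$ coordinates of $q_s,k_s,v_s,\alpha_s$. The derivative
$n\,\partial\Lambda/\partial x'_i$ is an analytic function
$\varphi(\theta,a(i))$, the same for all $n$.

Run this system on $x\in\R^N$ with the invariant parameter
$\theta(x)=(\gamma^{t-1}(x),c(x))$. Each score is the true score of a
nonseparable head, or its transpose. Its $\square$ is therefore nonzero on any
four distinct rows. Also $\varphi$ vanishes on the free rows, because $c$ is in
the left kernel. Since $N\ge(3M)^5$, Proposition~\ref{prop:transfer} gives
\begin{equation}\label{eq:kernel}
c^l(x)\,\mathcal J\bigl(x';\gamma^{t-1}(x)\bigr)=0
\qquad(x\in\R^N,\ x'\in\R^{N'},\ 1\le l\le\kappa).
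\end{equation}

\emph{Step 3: compare the ranks.}
Let $O\subset\R^N$ be a nonempty open set on which $c^1(x),\dots,c^\kappa(x)$
are linearly independent. By Lemma~\ref{lem:rank} and the induction hypothesis,
there is a nonempty open $O'\subset\R^{N'}$ such that each $x'\in O'$ has
$\gamma^{t-1}(x')=\gamma^{t-1}(x)$ for some $x\in O$. By~\eqref{eq:kernel}, the
left kernel of $\mathcal J(x';\gamma^{t-1}(x'))$ has dimension at least $\kappa$
throughout $O'$. The number of rows of $\mathcal J$ does not depend on the
length. By~\eqref{eq:rankJ}, the generic rank of $\gamma^t$ at $N'$ is at most
its generic rank at $N$. This proves~\eqref{eq:goal}.
\end{proof}

\section{From one shape to all shapes}\label{sec:apps}

Throughout this section, $m$ is the total size of the two programs being
compared and $N\ge(6m)^5$.

\paragraph{Padding masks.}
A program runs on a padded bag by giving masked rows zero mass in every head, as
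in~\cite{sadek2026}, and letting $n$ count the valid rows.

\begin{corollary}[One certificate]\label{cor:mask}
If two attention programs agree at shape $[N,d]$ with all rows valid, then they
agree on the valid rows at every shape $[n,d]$ and under every padding mask.
\end{corollary}

\begin{proof}
By induction on the heads, the states of the valid rows are those computed on
the bag of valid rows alone. Apply Theorem~\ref{thm:main}.
\end{proof}

If the row maps are given by circuits, then unrolling both programs at length
$(6m)^5$ produces circuits of polynomial size. Equivalence at all lengths is
thus reduced in polynomial time to one fixed-shape identity.

\paragraph{Programs that read the length.}
Sum pooling and logits scaled by $\log n$ use row maps that depend on $n$. So
does a class token: every row can carry a copy of its state, at the cost of
doubling the heads. Write $F^{(\nu)}$ for the program obtained by putting the
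constant $\nu$ in place of $n$ in the row maps. If $F^{(\nu)}=F'^{(\nu)}$ at
length $N$, then Theorem~\ref{thm:main} gives equality at length $\nu$. One shape
therefore still suffices, provided the certificate treats $\nu$ as a symbolic
scalar.

\paragraph{Length generalization.}
Let $F_w$, $w\in\R^\ell$, be attention programs with fixed head dimensions whose
row maps are jointly analytic in $w$ and the state. Let $F'$ be a target
program, and let $\mathcal D$ be a distribution on bags of length $N$ that has a
density.

\begin{corollary}[Exact generalization]\label{cor:learn}
Draw $\ell+1$ bags independently from $\mathcal D$. Almost surely, every $w$ for
which $F_w$ matches $F'$ on these bags satisfies $F_w=F'$ on all bags of all
lengths.
\end{corollary}

\begin{proof}
We use a dimension count of the kind introduced by Sontag~\cite{sontag2002}. Let
$g(w,X)=\|F_w(X)-F'(X)\|^2$ at length $N$. Suppose that $w$ fits
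$X_1,\dots,X_{\ell+1}$ but $F_w\ne F'$ on some bag. By Theorem~\ref{thm:main},
$g(w,\cdot)$ is a nonzero analytic function, so it vanishes to finite order at
each $X_b$. Hence some derivative $\partial_X^{\alpha_b}g$ vanishes at $(w,X_b)$
and has nonzero $X$-gradient there. For fixed multi-indices $\alpha_b$, these
conditions define a submanifold of codimension $\ell+1$ in the space of
$(w,X_1,\dots,X_{\ell+1})$. Its projection to the space of samples has measure
zero. There are only countably many choices of the $\alpha_b$.
\end{proof}

\begin{corollary}[Approximate generalization]\label{cor:robust}
Suppose that $\mathcal D$ has compact support, and let
$\mathcal L(w)=\mathbb{E}_{X\sim\mathcal D}\|F_w(X)-F'(X)\|^2$. For compact sets
$\Omega\subset\R^\ell$ and $\mathcal X\subset\R^d$ there are $C,\zeta>0$ with
\[
\sup_{n\ge1}\ \sup_{X\in\mathcal X^n}\ \|F_w(X)-F'(X)\|_\infty
\le C\,\mathcal L(w)^{\zeta}\qquad(w\in\Omega).
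\]
\end{corollary}

\begin{proof}
By compactness it suffices to work near one point $w_0$. Let $\mathcal E$ be the
family of all coordinates of $w\mapsto F_w(X)-F'(X)$, over all $n$ and
$X\in\mathcal X^n$. At $w_0$, all states lie in one compact subset of the state
space, and an average of uniformly small perturbations is uniformly small. By
induction on the heads, the functions in $\mathcal E$ extend holomorphically,
with a common bound, to one complex neighbourhood of $w_0$.

The ring of holomorphic germs at $w_0$ is Noetherian, so some
$e_1,\dots,e_r\in\mathcal E$ generate the same ideal as $\mathcal E$. Cartan's
division theorem with bounds~\cite[Ch.~II.D]{gunning} states that every bounded
holomorphic function $e$ on the neighbourhood whose germ lies in this ideal can
be written as $\sum_lg_le_l$ on a fixed smaller polydisc, with
$\sup|g_l|\le C_1\sup|e|$. Thus $|e|\le C_2\sum_l|e_l|$ near $w_0$, uniformly in
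$e\in\mathcal E$.

The loss $\mathcal L$ is analytic, and by Theorem~\ref{thm:main} every $e_l$
vanishes on its real zero set. The \L ojasiewicz
inequality~\cite[Theorem~6.4]{bierstone} then gives
$\sum_l|e_l|\le C_3\mathcal L^{\zeta}$ on a real neighbourhood of $w_0$.
\end{proof}

In particular, the training length can stay fixed while the target error tends
to zero.

\section{Sharpness}\label{sec:sharp}

The cutoff must grow with the size, and analyticity cannot be dropped. Both
examples compare one mean-pooling head with the zero program.

\begin{proposition}[Linear lower bound]\label{prop:lower}
For every $r\ge1$ there is an attention program of size $r+2$ that vanishes at
all lengths $n\le r$ but not at length $r+1$.
\end{proposition}

\begin{proof}
Pool $p_k=\frac1n\sum_ix_i^k$ for $1\le k\le r+1$. By Newton's identities, at
each length $n\le r$ we have $p_{n+1}=g_n(p_1,\dots,p_n)$ for a polynomial
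$g_n$. Output the fixed polynomial
$\prod_{l=1}^r\bigl(p_{l+1}-g_l(p_1,\dots,p_l)\bigr)$. It vanishes at lengths up
to $r$. At length $r+1$ the functions $p_1,\dots,p_{r+1}$ are algebraically
independent, so it does not vanish identically.
\end{proof}

\begin{proposition}[No cutoff with ReLU]\label{prop:relu}
If row maps may use ReLU, then for every $r\ge1$ there is a program of size $3$
that vanishes at all lengths $n\le r$ but not at length $2r$.
\end{proposition}

\begin{proof}
Let $u_i$ be $x_i$ clipped to $[0,1]$. Pool $p=\frac1n\sum_iu_i$ and
$e=\frac1n\sum_i\min(u_i,1-u_i)$, and output
$\max\bigl(0,\min(p,1/r-p)-e\bigr)$. Rounding each $u_i$ shows that $p$ is
within $e$ of a nonnegative multiple of $1/n$. For $n\le r$ this multiple is $0$
or at least $1/r$, so the output is zero. On the bag $(1,0,\dots,0)$ of length
$2r$ the output is $1/(2r)$.
\end{proof}

\section{Scope and limitations}

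\paragraph{Size of the bound.}
The best cutoff lies between $m-1$ and $(6m)^5$, and we do not determine its
exponent. The upper bound is far beyond the lengths used in practice. The
constants in Corollary~\ref{cor:robust} are not explicit, and neither learning
corollary provides a training algorithm.

\paragraph{Real inputs and arithmetic.}
The hypothesis is exact agreement on a set of real inputs of positive measure.
Agreement on a finite vocabulary does not meet it. Rounding is not modelled.

\paragraph{Trusted components.}
The proofs have not been formalized. To apply Corollary~\ref{cor:mask} to code,
one must know that the code denotes the same attention program at every length.
This needs a separate argument for kernels that branch on the shape.

\paragraph{Architecture scope.}
Causal masks, sliding windows, and encodings of the row index break the symmetry
used in the proof. Other pairwise kernels, such as sigmoid attention or
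soft-capped logits, fall outside Definition~\ref{def:prog}.

\section{Related work}

Sadek and Yilmaz~\cite{sadek2026} supply the masking convention and the
fixed-shape problem from which we start. Volta~\cite{volta} decides kernel
equivalence at static sizes, and Li and Wu~\cite{liwu2025} test identities of
fixed circuits with one exponential on each path. TensorRight~\cite{tensorright}
verifies rewrite rules after reducing arbitrary tensor ranks to bounded ones.
Axon~\cite{axon} and TensorLean~\cite{tensorlean} prove particular equivalences
at symbolic sizes with SMT solvers. Theorem~\ref{thm:main} bounds the length of
the reduced axis, and it applies to every identity between attention programs.

Ahuja and Mansouri~\cite{ahuja2024} prove exact length generalization on real
inputs for Deep Sets and transformers of limited capacity, and approximate
results for deeper Lipschitz classes. Konda~\cite{konda2026} shows that a stack
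of single-head attention layers, without MLPs or residual connections, has
generically identifiable effective weights at any length $n\ge2$. This gives a
much smaller cutoff for generic members of that class. Izzo et
al.~\cite{izzo2025} give approximate bounds for one and two layers. On finite
alphabets, Huang et al.~\cite{huang2024} prove generalization in the limit. Yang
et al.~\cite{yang2026} prove the uncomputability result quoted in the
introduction, together with tight exponential bounds at fixed precision, and
Henry et al.~\cite{henry2026} give further fixed-precision bounds. Those models
are incomparable with ours. We know of no earlier explicit cutoff for exact
equivalence of deep real-valued attention networks with arbitrary weights.

Several steps of the proof adapt known ideas. Preserving a Jacobian rank in
order to preserve identities is the method of faithful maps in identity
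testing~\cite{beecken2013}. Lemma~\ref{lem:sym} is an analytic version of the
lower bound on the essential dimension of the symmetric group~\cite{buhler1997}.
Differentiating a matrix relation and testing it against kernel vectors, as in
Lemma~\ref{lem:indep}, is inspired by work on the absence of zero divisors in
free probability~\cite{mai2017}.

\section{Conclusion}

An analytic attention network on sets is determined by its values at one length
that is polynomial in the total dimension of its heads, among all networks of
comparable size. One fixed-shape identity therefore settles equivalence for all
lengths and padding masks, and an exact fit at that length extends to all
others. It remains open whether a linear cutoff suffices and whether a cutoff
exists under causal masks.

\end{document}
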